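# Memoryless Quasi-Newton Methods with Exact Line Search Cannot Be Accelerated

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the best worst-case complexity attainable by memoryless quasi-Newton methods with exact line search on smooth strongly convex functions in high dimension. For every sufficiently large condition number $\kappa$, every $K$ and every dimension $n\ge K+\kappa$, we construct one function on which all these methods generate the same first $K$ iterates and converge only at the rate $1-O(1/\kappa)$. The update parameters may be chosen in any way. The optimal complexity of the class is therefore $\Theta(\kappa\log(1/\varepsilon))$, the order of steepest descent. For every $\eta\in(0,1)$, the lower bound $\Omega(\kappa^{1-\eta}\log(1/\varepsilon))$ holds with exact steps that also satisfy the strong Wolfe conditions, provided the sufficient decrease parameter is small enough in terms of $\eta$. In contrast, a method with exact line search in the same three-dimensional subspace, satisfying only the non-quasi-Newton equation and restarted periodically, needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

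**Keywords** memoryless quasi-Newton method; non-quasi-Newton equation; exact line search; Wolfe line search; worst-case complexity.

**MR(2020) Subject Classification** 65K10; 90C53; 90C60

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is smooth and strongly convex with condition number $\kappa$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and

$$\delta_k=x_{k+1}-x_k,\qquad \gamma_k=g_{k+1}-g_k,\qquad R_k=f_{k+1}-f_k-g_k^{\rm T}\delta_k .$$

A memoryless quasi-Newton method takes $d_{k+1}=-H_{k+1}g_{k+1}$, where $H_{k+1}$ is obtained by updating a multiple of the identity once. Perry [2] and Shanno [3] introduced such methods as improvements of the conjugate gradient method. Many variants arise by changing the scaling, by using other updates from Huang's family [4], or by correcting the update with function values [5]. Jiao, Yu and Chen [1] derived one from the non-quasi-Newton equation $\delta_k^{\rm T}H_{k+1}^{-1}\delta_k=2R_k$ and proved its global convergence.

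The purpose of these formulas is to be faster than steepest descent with the same order of storage. Steepest descent needs $\Theta(\kappa\log(1/\varepsilon))$ iterations to reduce the error by a factor $\varepsilon$ [6], while optimal methods need $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [7, 8]. We ask whether some choice of memoryless update can close any part of this gap.

Negative results are known for particular methods. Nemirovsky and Yudin [7] showed that classical conjugate gradient formulas are not optimal. Das Gupta, Freund, Sun and Taylor [9] computed the worst cases of the Polak–Ribière and Fletcher–Reeves methods for up to four steps. Goujaud, Taylor and Dieuleveut [10] treated the heavy-ball method with constant parameters. Closest in spirit to our result, Kuruzov, Dorofeev and Gasnikov [11] forced certain exact subspace minimization methods onto a common slow trajectory. These results do not cover a quasi-Newton family whose parameters may be chosen freely at every step.

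We show that, with exact line search and in high dimension, no choice of parameters improves the order $\kappa\log(1/\varepsilon)$ (Theorem 3.4). This includes randomized choices and choices made with full knowledge of $f$. Theorem 4.1 gives a nearly linear bound in $\kappa$ for exact steps that are also Wolfe steps with a small sufficient decrease parameter. Two short complements, Theorems 3.5 and 5.1, show that the bound is attained and that it fails without the quasi-Newton equation.

As in Powell [12], we prescribe the iterates first and use the fact that conjugacy determines the direction within a plane. The function is then supplied by the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Our trajectory changes planes every two steps, so every direction is forced. The difficulty is to keep the data convex over long ranges. We do this by placing long steps in new directions at all dyadic time scales. A similar dyadic pattern is used for the opposite purpose in the silver stepsize schedule [14].

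## 2. Derivation of a common trajectory

We make the following assumptions.

**H1** $f\in C^2(R^n)$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$. We put $\kappa=L/\mu$, and denote the minimizer by $x^*$ and the minimum by $f^*$.

**H2** $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ minimizes $f(x_k+\lambda d_k)$ over $\lambda\in R$, and $d_0=-g_0$. As long as $g_{k+1}\ne0$, the direction $d_{k+1}$ is nonzero and satisfies

(i) $d_{k+1}\in{\rm span}\{g_{k+1},\delta_k,\gamma_k\}$;

(ii) $d_{k+1}^{\rm T}\gamma_k=0$ whenever $2R_k=\delta_k^{\rm T}\gamma_k$ or $\gamma_k$ is parallel to $\delta_k$.

The restart $d_{k+1}=-g_{k+1}$ is also permitted whenever $g_{k+1}^{\rm T}g_k\neq0$. This covers Powell's orthogonality test [15].

Exact line search gives $g_{k+1}^{\rm T}\delta_k=0$. Hence $d_{k+1}=-H_{k+1}g_{k+1}$, with $H_{k+1}$ symmetric and nonsingular, satisfies (i) and (ii) in both of the following cases.

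(a) For some scalar $t$, the range of $H_{k+1}-tI$ lies in ${\rm span}\{g_{k+1},\delta_k,\gamma_k\}$, and $H_{k+1}\gamma_k$ is a multiple of $\delta_k$. This includes the memoryless Broyden family with arbitrary parameters and scalings.

(b) For some scalar $t$, the range of $H_{k+1}-tI$ lies in ${\rm span}\{\delta_k,\gamma_k\}$, and $H_{k+1}\gamma_k$ is a multiple of $\delta_k$ whenever $2R_k=\delta_k^{\rm T}\gamma_k$. This includes corrections by function values that are proportional to $2R_k-\delta_k^{\rm T}\gamma_k$.

In particular, (a) holds for the update of [1],

$$H_{k+1}=\frac{\delta_k^{\rm T}\gamma_k}{\|\gamma_k\|^2}I-\frac{\gamma_k\delta_k^{\rm T}+\delta_k\gamma_k^{\rm T}}{\|\gamma_k\|^2}+\Big(\frac1{\delta_k^{\rm T}\gamma_k}+\frac1{2R_k}\Big)\delta_k\delta_k^{\rm T}. \tag{2.1}$$

It also holds for the Perry–Shanno update, which has $\delta_k^{\rm T}\gamma_k$ in place of $2R_k$. The Fletcher–Reeves method and methods with longer memory need not satisfy H2.

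Given nonzero vectors $h_k$ and numbers $\rho_k>0$, put

$$p_k=h_k+\rho_k^{-1}h_{k+1},\qquad o_k=p_k+h_{k+1}=h_k+(1+\rho_k^{-1})h_{k+1}. \tag{2.2}$$

We shall require

$$\|h_{k+1}\|^2=\frac{\rho_k^2}{1+\rho_k}\|h_k\|^2,\qquad h_{k+1}^{\rm T}p_k=0. \tag{2.3}$$

These equations give $h_k^{\rm T}h_{k+1}=-\|h_{k+1}\|^2/\rho_k$, and therefore

$$o_k^{\rm T}h_k=0,\qquad \|p_k\|^2=\frac{\rho_k}{1+\rho_k}\|h_k\|^2>0. \tag{2.4}$$

**Lemma 2.1** *Let H1 and (2.3) hold. Suppose that points $X_k,Y_k$ have gradients $h_k,o_k$ respectively, that $Y_k-X_k$ is a nonzero multiple of $h_k$, that $X_{k+1}-Y_k$ is a nonzero multiple of $p_k$, and that*

$$f(X_k)-f(Y_k)=\tfrac12h_k^{\rm T}(X_k-Y_k). \tag{2.5}$$

*Then every method satisfying H2 and started at $X_0$ generates $X_0,Y_0,X_1,Y_1,\dots$.*

**Proof** Suppose that the method is at $X_k$ with a direction parallel to $h_k$. Since $o_k^{\rm T}h_k=0$, the line search ends at $Y_k$, and a restart is not permitted there. By (2.5), this step has $2R=\delta^{\rm T}\gamma$. The subspace in H2(i) is spanned by the orthogonal vectors $p_k$ and $h_{k+1}$, and $\gamma=(1+\rho_k^{-1})h_{k+1}$. So the next direction is parallel to $p_k$.

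Since $h_{k+1}^{\rm T}p_k=0$, that line search ends at $X_{k+1}$. Now $\gamma=h_{k+1}-o_k=-p_k$ is parallel to $\delta$, and the subspace is unchanged. So the next direction is parallel to $h_{k+1}$, whether or not the method restarts. Induction completes the proof. $\square$

## 3. The complexity of memoryless quasi-Newton methods

We first reduce the construction of a function to the following conditions on sequences. We write $x^{\rm T}y$ for the inner product of a real Hilbert space.

**H3** The vectors $e_0,e_1,\dots$ are orthonormal, and $U_0,U_1,\dots$ are orthogonal to all of them. The numbers $b_{kl}\ge0$ vanish for $l>k-2$, and the vectors

$$P_k=U_k-\sum_lb_{kl}e_l$$

satisfy $P_j^{\rm T}P_k\ge0$ for all $j,k$. The positive sequences $w_k,y_k,G_k$ satisfy $y_k\le G_k\le y_k\sqrt{w_k}$. In each of these three sequences, the ratio of a term to its predecessor lies in $[0.995,1.005]$.

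For $0\le j\le m$, put

$$E=E(j,m)=\sum_{l=j}^mw_ly_l^2,\qquad V=\sum_{l=j}^mw_lG_lb_{m+2,l}.$$

There are a constant $C_1$, a positive integer $D$ and a number $N\ge D$ such that, for all $0\le j\le m$,

(i) $\|P_j\|\le C_1y_j$ and $\sum_kw_kb_{kj}\le C_1w_jG_j$;

(ii) $E\le C_1\sum_{l=j}^mw_lP_j^{\rm T}P_l$;

(iii) $w_my_m^2+\sum_{l=j}^{m+1}w_lP_{m+2}^{\rm T}P_l\le C_1\sqrt{VE}$;

(iv) $\sum_{l=j}^mw_l^2G_l^2+\big(\sum_{l=j}^mw_ly_l\big)^2\le C_1NE$;

(v) $E(0,\infty)\le C_1\exp(2j/D)\,E(j,j+D-1)$.

Up to constants, $G_k$ will be the gradient norm in the $k$th pair of steps, $w_k$ the multiplier of $p_k$, and $w_ky_k^2$ the decrease of $f$. The vector $P_k$ is the persistent part of the gradient. In the next two lemmas, $c$ and $C$ denote positive constants that depend only on $C_1$.

**Lemma 3.1** *Let H3 hold and let $J\ge1$. There are vectors $h_0,\dots,h_J$ and numbers $\rho_k\in[1.59,1.65]$ satisfying (2.3) and $cG_k\le\|h_k\|\le CG_k$, such that for $0\le j\le m<J$,*

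$$\sum_{l=j}^mw_lh_j^{\rm T}p_l\ge \frac E{C_1}, \tag{3.1}$$

$$\sum_{l=j}^mw_lh_{m+2}^{\rm T}p_l\le\frac E{12C_1}\quad\text{if } m+2\le J, \tag{3.2}$$

$$\Big\|\sum_{l=j}^mw_lp_l\Big\|^2\le CNE. \tag{3.3}$$

**Proof** Let $\Lambda\ge1$ be a large constant. Until $\Lambda$ is fixed below, $C$ does not depend on it. Put

$$M_k=\Lambda G_k,\qquad A_k=M_k^2+\|P_k\|^2,$$

and let $\rho_k>0$ solve $\rho_k^2/(1+\rho_k)=A_{k+1}/A_k$. By H3(i), this ratio lies in $[0.98,1.02]$ for large $\Lambda$. Hence $\rho_k\in[1.59,1.65]$. Put

$$\pi_k=P_k+\frac{P_{k+1}}{\rho_k},\qquad \xi_k=\frac{\pi_k^{\rm T}P_{k+1}}{M_{k+1}},\qquad r_k=\frac{M_{k+1}/\rho_k+\xi_k}{M_k}.$$

Then

$$0\le\xi_k\le Cy_k^2/M_k\le CM_k/\Lambda^2, \tag{3.4}$$

so $r_k\in[0.6,0.64]$ for large $\Lambda$. Define unit vectors $v_k$ backwards, and then $h_k$, by

$$v_J=e_J,\qquad v_k=\sqrt{1-r_k^2}\,e_k-r_kv_{k+1},\qquad h_k=P_k+M_kv_k .$$

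Thus $v_k\in{\rm span}\{e_k,\dots,e_J\}$, and $|v_k^{\rm T}e_i|,\ |v_k^{\rm T}v_i|\le0.64^{\,i-k}$ for $i\ge k$. The vectors $P_k$, $P_{k+1}$ and $\pi_k$ are orthogonal to every $e_i$ with $i\ge k$. Consequently $\|h_k\|^2=A_k$ and

$$p_k=\pi_k+M_k\sqrt{1-r_k^2}\,e_k-\xi_kv_{k+1}. \tag{3.5}$$

This gives $h_{k+1}^{\rm T}p_k=\pi_k^{\rm T}P_{k+1}-\xi_kM_{k+1}=0$, so (2.3) holds.

*Proof of (3.1).* For $l\ge j$, (3.5) gives

$$h_j^{\rm T}p_l=P_j^{\rm T}\pi_l+M_jv_j^{\rm T}\pi_l+(-1)^{l-j}M_j\,r_j\cdots r_{l-1}\,\zeta_l,$$

where $\zeta_l=M_l(1-r_l^2)+r_l\xi_l\in[0.59M_l,\,0.65M_l]$ for large $\Lambda$. Multiply by $w_l$ and sum over $j\le l\le m$.

The first terms contribute at least $E/C_1$, by H3(ii) and $P_j^{\rm T}P_{l+1}\ge0$.

The third terms form an alternating sum. The ratio of consecutive absolute values is at most $1.005^2\cdot0.64\cdot0.65/0.59<3/4$. The sum is therefore at least a quarter of its first term, and so at least $0.14\,w_jM_j^2$.

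By H3(i), the second terms contribute in absolute value at most

$$M_j\sum_{i\ge j}0.64^{\,i-j}\sum_lw_l(b_{li}+b_{l+1,i})\le CM_j\sum_{i\ge j}0.64^{\,i-j}w_iG_i\le \frac{C}{\Lambda}w_jM_j^2 .$$

This proves (3.1) for large $\Lambda$.

*Proof of (3.2).* Let $k=m+2$. For $l\le m$, (3.5) gives

$$h_k^{\rm T}p_l=P_k^{\rm T}\pi_l-\xi_lM_kv_k^{\rm T}v_{l+1}-\xi_lP_k^{\rm T}v_{l+1}-b_{kl}M_l\sqrt{1-r_l^2}.$$

Again multiply by $w_l$ and sum. The first terms contribute at most $C\sum_{l=j}^{m+1}w_lP_k^{\rm T}P_l$. By (3.4), the second terms contribute at most

$$C\sum_{l=j}^mw_ly_l^2\frac{M_k}{M_l}\,0.64^{\,k-l}\le Cw_my_m^2,$$

and the third terms at most

$$C\sum_{l=j}^mw_lG_l\sum_{i=l+1}^m0.64^{\,i-l}b_{ki}\le CV.$$

The fourth terms contribute at most $-0.7\Lambda V$. By H3(iii), the total is at most

$$C\sqrt{VE}+(C-0.7\Lambda)V\le \frac{E}{12C_1}+(C'-0.7\Lambda)V,$$

where $C'$ depends only on $C_1$. This proves (3.2) for large $\Lambda$. We now fix $\Lambda$.

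*Proof of (3.3).* By (3.4) and (3.5), $p_l$ differs from $M_l\sqrt{1-r_l^2}\,e_l$ by a vector of norm at most $Cy_l$. Since the $e_l$ are orthonormal, H3(iv) gives (3.3). $\square$

We use the following interpolation theorem [13, Theorem 4]. Let $0<\mu_1<L_1$. For finitely many triples $(x_a,g_a,f_a)\in R^n\times R^n\times R$, put

$$R(a,b)=f_a-f_b-g_b^{\rm T}(x_a-x_b).$$

There is a $\mu_1$-strongly convex function with $L_1$-Lipschitz gradient, having value $f_a$ and gradient $g_a$ at each $x_a$, if and only if for all $a,b$,

$$R(a,b)\ge\frac{\frac1{L_1}\|g_a-g_b\|^2+\mu_1\|x_a-x_b\|^2-\frac{2\mu_1}{L_1}(g_a-g_b)^{\rm T}(x_a-x_b)}{2(1-\mu_1/L_1)}. \tag{3.6}$$

**Lemma 3.2** *Let H3 hold. There is $C_2\ge4$, depending only on $C_1$, with the following property. If $L/\mu\ge C_2N$, $K\ge1$ and $n\ge K+D+2$, then there are $f\in C^\infty(R^n)$ satisfying H1 and $x_0\ne x^*$ such that all methods satisfying H2 generate the same $x_0,\dots,x_K$, and*

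$$f_i-f^*\ge c\exp(-i/D)(f_0-f^*),\qquad 0\le i\le K. \tag{3.7}$$

*If moreover $G_k=y_k$ for all $k$, then $f_i-f_{i+1}\ge-c\,g_i^{\rm T}\delta_i$ for $i<K$.*

**Proof** Apply Lemma 3.1 with $J=K+D+1$, and identify the span of $h_0,\dots,h_J$ with a subspace of $R^n$. Let $\tau\ge2$ be a large constant. Put $\rho_{-1}=1$, $Z_0=0$, $\varphi_0=0$ and

$$Z_{k+1}=Z_k-\tau w_kp_k,\qquad \varphi_{k+1}=\varphi_k-\frac{\tau w_ky_k^2}{2C_1}.$$

For $0\le k<J$, define the points

$$X_k=Z_k+\rho_{k-1}^{-1}h_k,\qquad Y_k=Z_k-h_k,$$

and the two triples of index $k$,

$$\Big(X_k,\ h_k,\ \varphi_k+\tfrac12(1+\rho_{k-1}^{-1})\|h_k\|^2\Big),\qquad (Y_k,\ o_k,\ \varphi_k).$$

We have $X_{k+1}-Y_k=-(\tau w_k-1)p_k$, and (2.5) holds. So Lemma 2.1 applies to any function that satisfies H1 and interpolates these triples.

*The interpolation inequalities.* Let the triples $a,b$ have indices $j<k$, and put $E=E(j,k-1)$. Since $G_l^2\le w_ly_l^2$, we have $\|h_j\|^2+\|h_k\|^2\le CE$. Therefore, with $C$ independent of $\tau$,

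$$R(b,a)\ge\tau\Big(\sum_{l=j}^{k-1}w_lg_a^{\rm T}p_l-\frac E{2C_1}\Big)-CE,$$

$$R(a,b)\ge\tau\Big(\frac E{2C_1}-\sum_{l=j}^{k-1}w_lg_b^{\rm T}p_l\Big)-CE.$$

The vector $g_a$ is $h_j$ or $h_j+(1+\rho_j^{-1})h_{j+1}$, and $h_{j+1}^{\rm T}p_j=0$. By (3.1), the first sum is at least $E/C_1$.

The vector $g_b$ is $h_k$ or $h_k+(1+\rho_k^{-1})h_{k+1}$, and $h_k^{\rm T}p_{k-1}=0$. Apply (3.2) with $m=k-2$ and $m=k-1$, an empty sum being zero. This shows that the second sum is at most $E/(4C_1)$.

Fix $\tau$ so large that $R(a,b),R(b,a)\ge E$. We also have $\|g_a-g_b\|^2\le CE$ and, by (3.3), $\|x_a-x_b\|^2\le CNE$.

For the two triples of one index $k$, both remainders equal $\frac12(1+\rho_{k-1}^{-1})\|h_k\|^2$, while both squared distances are at most $C\|h_k\|^2$. Thus there is $C_0\ge2$ such that any two of the triples satisfy $R(a,b)>0$ and

$$R(a,b)\ge\frac{\|g_a-g_b\|^2}{C_0}+\frac{\|x_a-x_b\|^2}{C_0N}.$$

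Since $(g_a-g_b)^{\rm T}(x_a-x_b)=R(a,b)+R(b,a)>0$, the points are distinct and (3.6) holds with $L_1=C_0$ and $\mu_1=1/(C_0N)$.

*Smoothing.* Mollify the resulting interpolant. The Hessian then lies between $\mu_1I$ and $L_1I$, and the errors in value and gradient at the data points tend to zero with the radius of the mollifier. Remove these errors by adding affine functions multiplied by fixed smooth cutoffs with disjoint compact supports, each equal to one near its data point.

For a small radius, the result is a $C^\infty$ interpolant with Hessian between $\frac12\mu_1I$ and $2L_1I$. Multiplying it by $L/(2L_1)$ gives H1 with $C_2=4C_0^2$. This multiplication affects neither Lemma 2.1 nor the claimed inequalities, so we ignore it below.

*The rate.* Let $i\le K$ and $k=\lfloor i/2\rfloor$. Then $f_i\ge\varphi_k$ and $f^*\le\varphi_{k+D}$, so $f_i-f^*\ge cE(k,k+D-1)$. Also $f_0-f_i\le CE(0,\infty)$. By H3(v),

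$$f_0-f^*\le\big(1+C\exp(2k/D)\big)(f_i-f^*),$$

which gives (3.7).

*Sufficient decrease.* The step from $X_k$ to $Y_k$ decreases $f$ by $-g^{\rm T}\delta/2$. For the step from $Y_k$ to $X_{k+1}$, the decrease equals a remainder $R(a,b)$ estimated above, because $h_{k+1}^{\rm T}p_k=0$. It is thus at least $w_ky_k^2$. For this step, $-g^{\rm T}\delta=(\tau w_k-1)\|p_k\|^2\le Cw_kG_k^2$. This proves the last assertion. $\square$

To satisfy H3, let $T$ be a large power of two and define

$$q_k=\max_{l\ge0}\ \gcd(l,T)\cdot0.999^{\,|k-l|},\qquad k\ge0 .$$

Then $1\le q_k\le T$ and $0.999\le q_{k+1}/q_k\le1/0.999$. In the rest of this section, $c$ and $C$ are absolute constants.

**Lemma 3.3** *Let $[j,m]$ be an interval of $\ell$ nonnegative integers, and let $q^*$ be the maximum of $q_k$ on it. Then $q^*\ge\min\{\ell/2,T\}$. For every $x\ge1$, at most $C(1+\ell/x)$ indices of the interval satisfy $x\le q_k<2x$.*

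**Proof** The interval contains a multiple of every power of two not exceeding $\ell$. This gives the first assertion.

Suppose that $k\in[j,m]$ and $x\le q_k<2x$, and let $l$ attain the maximum defining $q_k$. If $l\in[j,m]$, then $\gcd(l,T)\ge x$. There are at most $1+\ell/x$ such $l$, and each accounts for at most $C$ values of $k$. If $l<j$, then $q_k=q_j\,0.999^{\,k-j}$, which lies in $[x,2x)$ for at most $C$ values of $k$. The case $l>m$ is the same. $\square$

**Theorem 3.4** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $K\ge1$ and $n\ge K+\kappa$. Then there are $f\in C^\infty(R^n)$ satisfying H1 and $x_0\ne x^*$ such that all methods satisfying H2 generate the same $x_0,\dots,x_K$, and*

$$f_k-f^*\ge c\exp(-Ck/\kappa)(f_0-f^*),\qquad 0\le k\le K. \tag{3.8}$$

**Proof** Put $N=D=T^2$ and

$$y_k=\exp(-k/N),\qquad w_k=q_k^{9/10}+q_k^2/T,\qquad G_k=y_k\sqrt{w_k}.$$

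Then $1\le w_k\le2T$, and the conditions on consecutive ratios hold for large $T$. Let $u$ be a unit vector orthogonal to all $e_l$. For $l\le m$, put

$$S(l,m)=\sum_{i=l}^mw_i,\qquad a(l,m)=\frac{w_l}{S(l,m)^{5/4}}+\frac{w_l^{3/2}}N,$$

and define

$$U_k=y_ku,\qquad b_{kl}=a(l,k-2)\,\frac{y_k^2}{y_l}\quad(l\le k-2).$$

We first prove three estimates. Let $[j,m]$ have $\ell$ elements, and let $w^*$ be the largest weight on it. Summing Lemma 3.3 over the powers of two $x\le q^*$ gives

$$S(j,m)\le C\sum_x\Big(1+\frac\ell x\Big)\Big(x^{9/10}+\frac{x^2}T\Big)\le C(w^*+\ell). \tag{3.9}$$

In particular, any $N$ consecutive weights have sum at most $CN$. This fact and comparison with $\int_1^\infty x^{-5/4}\,{\rm d}x$ give

$$\sum_{l\ge0}w_l\exp\Big(-\frac{|l-m|}N\Big)\le CN,\qquad \sum_{l=0}^m\frac{w_l}{S(l,m)^{5/4}}\le5,\qquad \sum_{m\ge l}\frac{w_m}{S(l,m)^{5/4}}\le5. \tag{3.10}$$

The third estimate is

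$$\sum_{l=j}^ma(l,m)w_l^{3/2}\ge cS(j,m). \tag{3.11}$$

To prove it, suppose first that $\ell\ge T$. The interval contains at least $\ell/(2T)$ multiples of $T$, and each contributes at least $T^3/N=T$ to the sum. Since $S(j,m)\le C\ell$ by (3.9), the estimate follows.

If $\ell<T$, Lemma 3.3 gives $w^*\ge(\ell/2)^{9/10}$. Hence $w^*\ge cS(j,m)^{9/10}$ by (3.9). An index of weight $w^*$ alone contributes at least

$$(w^*)^{5/2}S(j,m)^{-5/4}\ge cS(j,m).$$

This proves (3.11). We now verify H3.

(i) By (3.10) and $w_l^2\le4N$,

$$\|P_k\|^2=y_k^2\Big(1+\sum_{l\le k-2}a(l,k-2)^2\frac{y_k^2}{y_l^2}\Big)\le Cy_k^2,$$

$$\sum_kw_kb_{kj}\le Cy_j\sum_{m\ge j}w_ma(j,m)\frac{y_m}{y_j}\le Cy_jw_j^{3/2}=Cw_jG_j.$$

(ii) For $l\ge j$ we have $P_j^{\rm T}P_l\ge y_jy_l\ge y_l^2$.

(iii) By (3.11), $V\ge cy_{m+2}^2S(j,m)$. By (i) and the Cauchy–Schwarz inequality, the left side of H3(iii) is at most

$$Cy_{m+2}\sum_{l=j}^mw_ly_l\le Cy_{m+2}\sqrt{S(j,m)E}\le C\sqrt{VE}.$$

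(iv) We have $\sum w_l^2G_l^2=\sum w_l^3y_l^2\le4NE$. If $\ell\le N$, then $(\sum w_ly_l)^2\le S(j,m)E\le CNE$. If $\ell>N$, then $\sum w_ly_l\le CNy_j$ by (3.10) and $E\ge cNy_j^2$, which give the same bound.

(v) We have $E(0,\infty)\le CN$ and $E(j,j+N-1)\ge cNy_j^2$.

Thus H3 holds with an absolute constant $C_1$. Let $T$ be the largest power of two with $C_2T^2\le\kappa$. Then $c\kappa\le D\le\kappa/4$, and Lemma 3.2 gives (3.8). $\square$

Taking $\kappa=K\ge\kappa_0$ and using $f_0-f^*\ge\frac\mu2\|x_0-x^*\|^2$, we also obtain

$$f_K-f^*\ge \frac{cL\|x_0-x^*\|^2}{K}.$$

So no method satisfying H2 has a dimension-free rate better than $O(1/K)$ on smooth convex functions.

The next theorem shows that the order in (3.8) is attained. Its proof combines the angle estimate of Polak and Ribière [16] with the product argument of [1]. We use the standard inequalities [8, Section 2.1]

$$\|g_k\|^2\ge2\mu(f_k-f^*),\qquad \|\gamma_k\|^2\le2L(f_k-f_{k+1}), \tag{3.12}$$

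the second of which relies on $g_{k+1}^{\rm T}\delta_k=0$.

**Theorem 3.5** *Under H1, the update (2.1) and the Perry–Shanno update, with $d_0=-g_0$ and exact line search, satisfy*

$$f_k-f^*\le\exp\big(-k/(2\kappa)\big)(f_0-f^*).$$

**Proof** We may assume that no gradient vanishes. In both methods, $d_{k+1}$ is a positive multiple of $-g_{k+1}+(g_{k+1}^{\rm T}\gamma_k/\delta_k^{\rm T}\gamma_k)\delta_k$. Let $\theta_k$ be the angle between $d_k$ and $-g_k$. Since $\delta_k^{\rm T}\gamma_k=\|\delta_k\|\|g_k\|\cos\theta_k$, both $1$ and $\tan\theta_{k+1}$ are at most $\|\gamma_k\|/(\|g_k\|\cos\theta_k)$. By (3.12),

$$\frac{\cos^2\theta_k}{\cos^2\theta_{k+1}}\le\frac{2\|\gamma_k\|^2}{\|g_k\|^2}\le2\kappa\omega_k,\qquad \omega_k=\frac{f_k-f_{k+1}}{f_k-f^*}.$$

As $\theta_0=0$, we get $\prod_{j<k}(2\kappa\omega_j)\ge1$. The inequality between the arithmetic and geometric means gives $\sum_{j<k}\omega_j\ge k/(2\kappa)$. The result follows from $f_k-f^*=(f_0-f^*)\prod_{j<k}(1-\omega_j)$. $\square$

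Consequently, for large $\kappa$ and small $\varepsilon$, the best dimension-free complexity among the methods satisfying H2 is $\Theta(\kappa\log(1/\varepsilon))$.

## 4. A lower bound with Wolfe steps

The strong Wolfe conditions are

$$f_{k+1}\le f_k+\beta g_k^{\rm T}\delta_k,\qquad |g_{k+1}^{\rm T}\delta_k|\le\sigma|g_k^{\rm T}\delta_k|. \tag{4.1}$$

Exact steps always satisfy the second condition. The longest steps in Theorem 3.4 violate the first when $\beta$ is fixed and $\kappa$ is large. Another choice of sequences removes this defect at a small cost in the exponent.

**Theorem 4.1** *For every $\eta\in(0,1)$ there are $c,C,\kappa_0,\beta_0>0$, depending only on $\eta$, with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $K\ge1$ and $n\ge K+\kappa$. Then there are $f\in C^\infty(R^n)$ satisfying H1 and $x_0\ne x^*$ such that all methods satisfying H2 generate the same $x_0,\dots,x_K$, and*

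$$f_k-f^*\ge c\exp(-Ck/\kappa^{1-\eta})(f_0-f^*),\qquad0\le k\le K.$$

*These steps satisfy (4.1) for all $\beta\in(0,\beta_0]$ and all $\sigma>0$.*

**Proof** Constants may now depend on $\eta$. Put $\alpha=\eta/3$, $D=T$, $N=T^{1+\eta}$, $s_k=\exp(-k/T)$ and

$$w_k=q_k^{1+3\alpha},\qquad y_k=G_k=s_kq_k^{-\alpha}.$$

The conditions on consecutive ratios hold for large $T$. Let $U_k$ be $s_k$ times the indicator function of $[0,q_k^{-2\alpha}]$, in a copy of $L^2(0,1)$ orthogonal to all $e_l$. Then

$$U_j^{\rm T}U_l=s_js_l\max\{q_j,q_l\}^{-2\alpha}.$$

Call $l\le m$ a *record for* $m$ if $q_l>q_i$ for all $i$ with $l<i\le m$. Put $b_{kl}=s_kq_l^{-\alpha}$ if $l$ is a record for $k-2$, and $b_{kl}=0$ otherwise.

Let $q^*$ be the maximum of $q_l$ on $[j,m]$. For each fixed $\nu>1$,

$$\sum_{l=j}^ms_lq_l^\nu\le C_\nu s_j(q^*)^\nu. \tag{4.2}$$

Indeed, if the length $\ell$ is at most $T$, Lemma 3.3 gives $\ell\le2q^*$ and

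$$\sum_{l=j}^m q_l^\nu\le C_\nu\big((q^*)^\nu+\ell(q^*)^{\nu-1}\big).$$

If $\ell>T$, then $q^*=T$, and we sum this bound over consecutive pieces of length at most $T$, using the decay of $s_l$.

The first index $l_0\in[j,m]$ at which $q^*$ is attained satisfies $l_0-j<T$. Hence $s_{l_0}\ge cs_j$, and (4.2) gives

$$cs_j^2(q^*)^{1+\alpha}\le E(j,m)\le Cs_j^2(q^*)^{1+\alpha}. \tag{4.3}$$

We now verify H3.

(i) If $l$ is a record for $m$, then $q_l\ge q_m$, and $m-l<2q_l$ by Lemma 3.3. The same lemma then shows that at most $C$ records for $m$ have $q_l$ in any given range $[x,2x)$. Summing over dyadic ranges gives $\|P_k\|^2\le Cs_k^2q_k^{-2\alpha}$.

The indices $m$ for which $j$ is a record form an interval starting at $j$, and the maximum of $q$ on it is $q_j$. By (4.2),

$$\sum_kw_kb_{kj}\le Cs_jq_j^{1+2\alpha}=Cw_jG_j.$$

(ii) All terms are nonnegative, and the term $l=l_0$ is at least $cs_j^2(q^*)^{1+\alpha}$. Now use (4.3).

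(iii) Each coordinate of $P_k/s_k$ is either zero or a value that does not depend on $k$. Therefore

$$P_k^{\rm T}P_l\le\frac{s_k}{s_l}\|P_l\|^2\le Cs_ks_lq_l^{-2\alpha}.$$

By (4.2), the left side of H3(iii) is at most $Cs_{m+2}s_j(q^*)^{1+\alpha}$. The last index in $[j,m]$ at which $q^*$ is attained is a record for $m$, so $V\ge s_{m+2}^2(q^*)^{1+\alpha}$. Together with (4.3), this gives H3(iii).

(iv) By (4.2) and (4.3), the left side is at most $Cs_j^2(q^*)^{2+4\alpha}\le CT^{1+3\alpha}E=CNE$.

(v) This follows from (4.3), because $q^*=T$ on every interval of $T$ integers.

Let $T$ be the largest power of two with $C_2T^{1+\eta}\le\kappa$. Then $c\kappa^{1-\eta}\le D\le\kappa/4$. Lemma 3.2, including its last assertion, completes the proof. $\square$

## 5. An accelerated memoryless non-quasi-Newton method

We finally show that the lower bound is caused by H2(ii), and not by the subspace in H2(i) or by the line search. The following method is a variant of known accelerated schemes with line search; see Drori and Taylor [17]. Its analysis is Nesterov's potential argument [8]. A different combination of conjugate gradient and accelerated steps is given by Karimi and Vavasis [18].

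**Method N**

Step 1. Choose $x_0$ with $g_0\neq0$. Set $d_0=-g_0$ and $k:=0$.

Step 2. Compute $x_{k+1}=x_k+\lambda_kd_k$ by exact line search, and put $\Delta_k=f_k-f_{k+1}$. Stop if $g_{k+1}=0$. If $k=0$, set $\Gamma_0=2\Delta_0/\|g_0\|^2$ and $t_0=2\Gamma_0$.

Step 3. Let $\alpha_k$ be the positive root of

$$\psi_k(\alpha)=\tfrac12\|g_{k+1}\|^2\alpha^2-t_k\,g_{k+1}^{\rm T}g_k\,\alpha-\Gamma_k\Delta_k .$$

Set $\Gamma_{k+1}=\Gamma_k+\alpha_k$ and $t_{k+1}=2\Gamma_{k+1}/(k+2)$.

Step 4. Set

$$d_{k+1}=-g_{k+1}+\frac{(t_k-\alpha_k)g_{k+1}+(t_k/\lambda_k-1)\delta_k-t_k\gamma_k}{t_{k+1}}, \tag{5.1}$$

increase $k$ by one, and return to Step 2.

**Theorem 5.1** *Under H1, Method N is well defined, $g_k^{\rm T}d_k\le-\|g_k\|^2$, and*

$$f_k-f^*\le\frac{20L\|x_0-x^*\|^2}{(k+1)(k+2)}. \tag{5.2}$$

*If it is restarted every $\lceil9\sqrt\kappa\,\rceil$ iterations, each cycle at least halves $f-f^*$.*

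**Proof** Put $z_k=x_k+t_k(d_k+g_k)$, so that $z_0=x_0$. Suppose that $d_k$ is a descent direction. Then $\lambda_k,\Delta_k>0$, so $\alpha_k$ exists. Formula (5.1) and the exact line search give

$$z_{k+1}=z_k-\alpha_kg_{k+1},\qquad g_{k+1}^{\rm T}(z_k-x_{k+1})=t_kg_{k+1}^{\rm T}g_k .$$

Hence

$$t_{k+1}g_{k+1}^{\rm T}(d_{k+1}+g_{k+1})=-\psi_k'(\alpha_k)<0,$$

which proves the descent property by induction.

Let $\Phi_k=\Gamma_k(f_k-f^*)+\frac12\|z_k-x^*\|^2$. The convexity inequality $f_{k+1}-f^*\le g_{k+1}^{\rm T}(x_{k+1}-x^*)$ gives

$$\Phi_{k+1}-\Phi_k\le\psi_k(\alpha_k)=0.$$

Since $\Delta_0\le f_0-f^*\le\|g_0\|\|x_0-x^*\|$, we have $\Phi_0\le\frac52\|x_0-x^*\|^2$.

By (3.12), $g_{k+1}^{\rm T}g_k\ge\frac12\|g_{k+1}\|^2-L\Delta_k$. Thus, for $\alpha\ge0$,

$$\psi_k(\alpha)\le\tfrac12\alpha(\alpha-t_k)\|g_{k+1}\|^2+(\alpha t_kL-\Gamma_k)\Delta_k.$$

It follows that

$$\alpha_k\ge\min\Big\{\frac{2\Gamma_k}{k+1},\ \frac{k+1}{2L}\Big\}.$$

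Since $\Gamma_0\ge1/L$, induction gives $\Gamma_k\ge(k+1)(k+2)/(8L)$. This proves (5.2). The last assertion follows from $\|x_0-x^*\|^2\le2(f_0-f^*)/\mu$. $\square$

Method N satisfies the non-quasi-Newton equation. To see this, let $\Pi$ be the orthogonal projector onto the plane spanned by $\delta_k$ and $d_{k+1}$. Let $u$ be the vector in that plane with $u^{\rm T}\delta_k=1$ and $u^{\rm T}d_{k+1}=0$. Then

$$B_{k+1}=I-\Pi-\frac{g_{k+1}g_{k+1}^{\rm T}}{g_{k+1}^{\rm T}d_{k+1}}+2R_kuu^{\rm T}$$

is positive definite, $B_{k+1}d_{k+1}=-g_{k+1}$, and $\delta_k^{\rm T}B_{k+1}\delta_k=2R_k$. So this equation is compatible with acceleration. The update (2.1) cannot be accelerated under exact line search because it still maps $\gamma_k$ to a multiple of $\delta_k$.

Our lower bounds require the dimension to grow with $K$ and $\kappa$, and Theorem 4.1 requires $\beta$ to be small in terms of $\eta$. We have not determined the optimal complexity in a fixed dimension, or the exact exponent of $\kappa$ for a fixed Wolfe parameter $\beta$.
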